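# A Short Proof of the Central Limit Theorem for Imputation-Powered Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation-powered inference (IPI), introduced by Zhao and Candès, uses a blackbox imputer to sharpen M-estimation when blocks of features are missing. Its validity rests on a central limit theorem. The original proof invokes a conditional Lindeberg theorem for triangular arrays, assumes the Lindeberg condition, and takes the $\sqrt n$-consistency of the complete-case estimator as known. We give a one-page proof that needs none of the three. A single affine approximation of the gradient is used twice: with zero weights it locates the complete-case estimator, and with the estimated weights it evaluates the Newton step. The only central limit theorem required is the one for i.i.d. averages. The same argument covers first-moment MCAR, deterministic missingness designs, and singular limiting covariances.

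## 1 Introduction

Data assembled from several sites or instruments often contain a few complete records and many records that lack whole groups of features. A machine learning model can fill the gaps, but its errors then bias the analysis. Zhao and Candès [1] remove this bias by applying each missingness pattern to the complete records and measuring the effect of imputation there. Their estimator takes one Newton step on the corrected loss, starting from the complete-case estimate.

Their main result [1, Theorem 1] states that this estimator is asymptotically normal when data are missing completely at random (MCAR). Three features complicate the analysis. The block sizes are random, the weights are tuned on the data used for inference, and the gradient is evaluated at a random starting point.

This note shows that elementary tools handle all three. It makes the following contributions.

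1. We prove the theorem at full strength from the law of large numbers and the central limit theorem (CLT) for i.i.d. averages. The rate of the initial estimator is proved along the way (Section 4 and Appendix A).
2. We drop the conditional Lindeberg and nondegeneracy assumptions, and require only one moment of the Lipschitz constant of the Hessian (Appendix A).
3. We show that the same proof applies beyond MCAR and to designs with fixed block sizes (Section 5).

## 2 Problem set-up

**Data and missingness patterns.** The setting is that of [1]. The pairs $(D_i,M_i)$, $i=1,\dots,N$, are i.i.d. The record $D_i$ lies in $\mathbb R^d$, and the mask $M_i\in\{1,\texttt{NA}\}^d$ equals $m_r$ with probability $p_r>0$, for $r=0,\dots,R$. The mask $m_0=\mathbf 1_d$ hides nothing. We observe $D_i\circ M_i$, the record with its masked entries replaced by $\texttt{NA}$. MCAR means that $M_i$ is independent of $D_i$.

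Block $r$ consists of the indices with $M_i=m_r$. Its size is $\tilde N_r$, and $n:=\tilde N_0$ counts the complete cases. For a function $\varphi$ of the record, the block average is
$$
\mathbb P_r\varphi:=\frac1{\tilde N_r}\sum_{i\le N:\,M_i=m_r}\varphi(D_i).
$$
Limits are taken as $N\to\infty$, and $\|\cdot\|$ denotes the Euclidean or operator norm.

**Object of inference.** Let $X$ be the subvector of $D$ that enters the loss, and write $\ell_0(\theta):=\ell(X;\theta)$. The target is
$$
\theta_\star:=\arg\min_{\theta\in\mathbb R^p}\mathbb E\,\ell_0(\theta),
$$
where the minimum is finite.

**Blackbox imputation.** A fixed measurable map $f$ sends a masked record to an imputed value of $X$. The imputed losses are
$$
\ell_r(\theta):=\ell\bigl(f(D\circ m_r);\theta\bigr),\qquad r=1,\dots,R.
$$
The loss $\ell_r$ can be computed on block $r$ and on the complete cases.

## 3 Related Work

**Prediction-powered inference.** IPI extends prediction-powered inference [2] and its tuned version PPI++ [3] to several missingness patterns. Theorem 1 of [3] treats two independent samples and an estimated weight. It concerns a minimizer of the corrected loss, assumed to be consistent. Random labeling can also be handled by writing averages with indicator weights and replacing the estimated labeling probability by its limit, as in [4]. We instead reduce to the independent samples of [3], where the limiting covariance can be read off directly.

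**Blockwise missing data.** The closest work is [1], which contains the only earlier proof of the theorem that we know. We keep three of its ideas: conditioning on the masks, the Lipschitz bound on the Hessian, and linearity in the weights. Xu et al. [5, Theorem 2] prove asymptotic normality for roots of a class of estimating equations that includes the IPI equation, with weights that are fixed or tuned on an independent fold. Chen et al. [6] combine pattern-specific Z-estimators under missingness at random, assuming that each imputed estimating equation has a unique population root. Neither statement concerns the one-step estimator studied here.

**One-step estimators and convexity.** The analysis of a Newton step through a local affine approximation goes back to Le Cam; see [7, Section 5.7]. Trapping the minimizer of a convex criterion by examining a small sphere is also classical [8, 9]. We claim neither device as new, and we prove what we use of each. The saving here comes from letting one expansion serve both.

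## 4 The IPI central limit theorem under MCAR

### 4.1 Motivation from the quadratic case

A quadratic loss has an affine gradient, so an exact Newton step reaches the root from any starting point. We show that the IPI gradient is asymptotically affine within distance $O(n^{-1/2})$ of $\theta_\star$, for any convergent sequence of weights. It remains to check that the starting point lies in this region. The complete-case loss is the IPI loss with zero weights, so the same approximation settles this as well.

### 4.2 Statement of the theorem

**Definition 1** (IPI loss [1]). For $\lambda\in\mathbb R^R$,
$$
L(\theta;\lambda):=\mathbb P_0\ell_0(\theta)+\sum_{r=1}^R\frac{\lambda_r}{R}\,(\mathbb P_r-\mathbb P_0)\ell_r(\theta).\tag{1}
$$

**Definition 2** (IPI point estimate [1]). Let $\hat\theta_n$ be a measurable minimizer of $L(\cdot\,;0)$, and let $\hat H_n$ be a Hessian estimate. Then
$$
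\hat\theta_{\mathrm{IPI},\lambda}:=\hat\theta_n-\hat H_n^{-1}\nabla L(\hat\theta_n;\lambda).\tag{2}
$$

If a block is empty, no minimizer exists, or $\hat H_n$ is singular, the affected quantities are defined arbitrarily. The proof shows that these events have vanishing probability.

**Theorem 1** (Zhao and Candès). *Assume MCAR and the regularity conditions of Assumption A in Appendix A. Put $H:=\mathbb E\nabla^2\ell_0(\theta_\star)$ and $g_r:=\nabla\ell_r(\theta_\star)$. If $\hat\lambda\overset p\to\lambda$ for a fixed $\lambda$ and $\hat H_n\overset p\to H$, then*
$$
\sqrt n\,\bigl(\hat\theta_{\mathrm{IPI},\hat\lambda}-\theta_\star\bigr)\overset d\to\mathcal N(0,\Sigma),\qquad \Sigma:=H^{-1}V_\lambda H^{-1},
$$
*where*
$$
V_\lambda:=\operatorname{Var}\Bigl(g_0-\sum_{r=1}^R\frac{\lambda_r}{R}g_r\Bigr)+\sum_{r=1}^R\Bigl(\frac{\lambda_r}{R}\Bigr)^2\frac{p_0}{p_r}\operatorname{Var}(g_r).\tag{3}
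$$
*The choice $\hat H_n=\mathbb P_0\nabla^2\ell_0(\hat\theta_n)$ satisfies $\hat H_n\overset p\to H$.*

In [1] the variances in (3) are written conditionally on the mask, which makes no difference under MCAR. Both $\hat\lambda$ and $\hat H_n$ may depend on all of the data.

**Corollary 1** (Coverage). *If in addition $\Sigma$ is invertible, the set*
$$
\bigl\{\theta:\ n\,\|\Sigma^{-1/2}(\hat\theta_{\mathrm{IPI},\hat\lambda}-\theta)\|^2\le\chi^2_{p,1-\alpha}\bigr\}
$$
*contains $\theta_\star$ with probability tending to $1-\alpha$.*

Both statements are proved in Appendix A.

### 4.3 Comparison with the original proof

| Task | Proof in [1, Appendix B] | Present proof |
|---|---|---|
| Gaussian limit | Conditional Lindeberg theorem [10], with its hypothesis assumed | The i.i.d. CLT |
| Covariance | Conditional variance computed, standardized, then restored | Variances of independent limits add |
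| Initial estimator | $\sqrt n$-consistency taken as known | Proved from the main expansion at $\lambda=0$ |
| Estimated weights | A second error decomposition | Carried through a single expansion |

## 5 IPI under more general missing mechanisms

Now let the masks be any sequence, random or deterministic. Suppose that, given the whole sequence, the records are independent and $D_i\sim Q_r$ whenever $M_i=m_r$. Suppose also that, almost surely,
$$
n\to\infty,\qquad n/\tilde N_r\to\kappa_r\in[0,\infty)\quad(r=1,\dots,R),
$$
for constants $\kappa_r$. Write $\mathbb E_r$ and $\operatorname{Var}_r$ for moments under $Q_r$. The target is now $\tilde\theta_\star:=\arg\min_\theta\mathbb E_0\ell_0(\theta)$, and $g_r:=\nabla\ell_r(\tilde\theta_\star)$.

**Assumption 1** (First-moment MCAR [1]). $\mathbb E_rg_r=\mathbb E_0g_r$ for $r=1,\dots,R$.

**Theorem 2.** *Let Assumption 1 and the regularity conditions of Appendix B hold, and let $\hat\lambda\overset p\to\lambda$. Suppose that*
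$$
J:=\mathbb E_0\nabla^2\ell_0(\tilde\theta_\star)+\sum_{r=1}^R\frac{\lambda_r}{R}(\mathbb E_r-\mathbb E_0)\nabla^2\ell_r(\tilde\theta_\star)
$$
*is invertible and that $\hat H_n\overset p\to J$. Then*
$$
\sqrt n\,\bigl(\hat\theta_{\mathrm{IPI},\hat\lambda}-\tilde\theta_\star\bigr)\overset d\to\mathcal N\bigl(0,J^{-1}\tilde V_\lambda J^{-1}\bigr),
$$
*where*
$$
\tilde V_\lambda:=\operatorname{Var}_0\Bigl(g_0-\sum_{r=1}^R\frac{\lambda_r}{R}g_r\Bigr)+\sum_{r=1}^R\Bigl(\frac{\lambda_r}{R}\Bigr)^2\kappa_r\operatorname{Var}_r(g_r).
$$
*The choice $\hat H_n=\nabla^2L(\hat\theta_n;\hat\lambda)$ satisfies $\hat H_n\overset p\to J$.*

For i.i.d. pairs $(D_i,M_i)$ we have $\kappa_r=p_0/p_r$, which gives [1, Theorem 3]. The statement also allows block sizes that are fixed by design, and incomplete blocks that grow much faster than $n$. The proof is in Appendix B.

## 6 Discussion

The asymptotic normality of IPI follows from the classical limit theorems applied to each block and one affine approximation of the gradient. Convexity is needed only for the complete-case loss, where it keeps the starting point close to the target. As in [1, Theorem 1], the imputer and the number of patterns are fixed and the loss is smooth. We do not treat the cross-fitted estimator of [1], whose imputer changes with the sample size.

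## Appendix A: Asymptotic normality and coverage under MCAR

**Assumption A** (Regularity).

1. Almost surely $\ell_0$ is convex, and $H=\mathbb E\nabla^2\ell_0(\theta_\star)\succ0$.
2. There are $\delta>0$ and an integrable $B=B(D)$ such that, almost surely, each of $\ell_0,\dots,\ell_R$ is twice differentiable on $\{\|\theta-\theta_\star\|<\delta\}$ and satisfies there
$$
\|\nabla^2\ell_r(\theta)-\nabla^2\ell_r(\theta_\star)\|\le B\,\|\theta-\theta_\star\|.
$$
3. For $r=0,\dots,R$, both $\mathbb E\|\nabla\ell_r(\theta_\star)\|^2$ and $\mathbb E\|\nabla^2\ell_r(\theta_\star)\|$ are finite.

Section A.2 checks that these conditions ask no more than [1] does. We use the mean value inequality in its usual form: a differentiable map on a ball whose Jacobian has norm at most $\eta$ is $\eta$-Lipschitz.

### A.1 Proof of Theorem 1

Define the centered block averages and the rescaled gradient by
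$$
\mathbb G_r\varphi:=\sqrt n\,(\mathbb P_r\varphi-\mathbb E\varphi),\qquad S_\lambda(h):=\sqrt n\,\nabla L\bigl(\theta_\star+h/\sqrt n;\lambda\bigr).
$$

**Step 1: the blocks are independent samples.** Almost every sequence of masks satisfies $\tilde N_r/N\to p_r$ for all $r$. Fix such a sequence. By MCAR the records are still i.i.d., and the blocks are now disjoint nonrandom index sets with $n/\tilde N_r\to p_0/p_r$. For integrable $\varphi$ and square-integrable $\varphi_0,\dots,\varphi_R$, the i.i.d. law of large numbers and CLT give
$$
\mathbb P_r\varphi\overset p\to\mathbb E\varphi,\qquad
(\mathbb G_r\varphi_r)_{r=0}^R\overset d\to\bigotimes_{r=0}^R\mathcal N\Bigl(0,\frac{p_0}{p_r}\operatorname{Var}\varphi_r\Bigr).\tag{4}
$$
The limits do not depend on the sequence. By bounded convergence, applied to conditional characteristic functions, (4) also holds unconditionally. We do no further conditioning.

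**Step 2: the gradient is asymptotically affine.** We claim that, for every fixed $K$,
$$
S_{\hat\lambda}(0)\overset d\to\mathcal N(0,V_\lambda),\qquad
\sup_{\|h\|\le K}\bigl\|S_{\hat\lambda}(h)-S_{\hat\lambda}(0)-Hh\bigr\|=o_p(1).\tag{5}
$$

Near $\theta_\star$, the gradient of $\ell_0$ is bounded by the integrable variable $\|g_0\|+\delta\|\nabla^2\ell_0(\theta_\star)\|+\delta^2B$. We may therefore differentiate the risk under the expectation at its minimum, and $\mathbb Eg_0=0$. The other means cancel in (1), so
$$
S_{\hat\lambda}(0)=\Bigl(\mathbb G_0g_0-\sum_{r=1}^R\frac{\hat\lambda_r}{R}\mathbb G_0g_r\Bigr)+\sum_{r=1}^R\frac{\hat\lambda_r}{R}\mathbb G_rg_r.\tag{6}
$$
Each $\mathbb G_rg_s$ is $O_p(1)$, so replacing $\hat\lambda$ by $\lambda$ costs $o_p(1)$. There is then one term for each block, and (4) gives the first claim.

The Jacobian of $S_{\hat\lambda}$ at $h$ is $\nabla^2L(\theta_\star+h/\sqrt n;\hat\lambda)$. Once $K/\sqrt n<\delta$, for all $\|h\|\le K$,
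$$
\bigl\|\nabla^2L(\theta_\star+h/\sqrt n;\hat\lambda)-H\bigr\|
\le\bigl\|\nabla^2L(\theta_\star;\hat\lambda)-H\bigr\|+\frac K{\sqrt n}\bigl(1+2\|\hat\lambda\|_\infty\bigr)\max_r\mathbb P_rB.\tag{7}
$$
By (4), in probability, $\mathbb P_0\nabla^2\ell_0(\theta_\star)\to H$, each $(\mathbb P_r-\mathbb P_0)\nabla^2\ell_r(\theta_\star)\to0$, and each $\mathbb P_rB\to\mathbb EB$. The right side of (7) is thus $o_p(1)$. The mean value inequality for $h\mapsto S_{\hat\lambda}(h)-Hh$ gives the second claim.

**Step 3: zero weights locate the starting point.** Step 2 holds for any convergent weights, so we may take them to be zero. Let $c>0$ be the least eigenvalue of $H$. By (5),
$$
\inf_{\|h\|=K}h^\top S_0(h)\ge K\bigl(cK-\|S_0(0)\|-o_p(1)\bigr).
$$
Fix $\varepsilon>0$. Since $S_0(0)=O_p(1)$, we can choose $K$ so that the right side is positive with probability at least $1-\varepsilon$ for all large $N$.

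On that event, the convex function $h\mapsto L(\theta_\star+h/\sqrt n;0)$ has positive slope along every ray from the origin at radius $K$. Its value at any point with $\|h\|\ge K$ therefore exceeds its value at some point of the open ball. It is continuous on the closed ball, so minimizers exist, and all of them lie in the ball. Hence
$$
\hat h:=\sqrt n\,(\hat\theta_n-\theta_\star)=O_p(1).
$$

**Step 4: the Newton step cancels the starting point.** Since $\hat h=O_p(1)$ and $K$ is arbitrary, (5) applies at $h=\hat h$. By (2),
$$
\begin{aligned}
\sqrt n\,\bigl(\hat\theta_{\mathrm{IPI},\hat\lambda}-\theta_\star\bigr)
&=\hat h-\hat H_n^{-1}S_{\hat\lambda}(\hat h)\\
&=(I-\hat H_n^{-1}H)\,\hat h-\hat H_n^{-1}S_{\hat\lambda}(0)+o_p(1).
\end{aligned}\tag{8}
$$
In the last line the first term is $o_p(1)$. The second converges in distribution to $\mathcal N(0,H^{-1}V_\lambda H^{-1})$ by (5) and Slutsky's lemma.

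Finally, (7) with zero weights and $h=\hat h$ gives $\mathbb P_0\nabla^2\ell_0(\hat\theta_n)\overset p\to H$. $\qquad\blacksquare$

Step 4 uses only that $\hat h=O_p(1)$, so the theorem also holds for any other $\sqrt n$-consistent starting point.

*Proof of Corollary 1.* By Theorem 1 and continuous mapping, $n\|\Sigma^{-1/2}(\hat\theta_{\mathrm{IPI},\hat\lambda}-\theta_\star)\|^2$ converges in distribution to $\chi^2_p$, whose distribution function is continuous. $\qquad\blacksquare$

### A.2 Relation to the original assumptions

Items 1 and 2 of Assumption A are [1, Assumption 3], with $B$ the largest of the Lipschitz constants there. We need $B$ to be integrable, whereas [1] asks for square integrability. That assumption is printed for $r=1,\dots,R$, but the proof of [1, Lemma 1] uses it for $r=0,\dots,R$, as we do.

Item 3 says that the gradient variances in (3) and the expected Hessians of the terms in (1) exist. The proof in [1] uses both facts. They also follow from the finite-variance clause of [1, Assumption 4], which is stated for generic $\theta$ and $\lambda$. That clause makes each $\nabla\ell_r(\theta)$ square integrable. For $\|u\|<\delta$, the mean value inequality gives
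$$
\|\nabla^2\ell_r(\theta_\star)u\|\le\|\nabla\ell_r(\theta_\star+u)-\nabla\ell_r(\theta_\star)\|+B\|u\|^2.
$$
Taking $u$ along each coordinate axis shows that the Hessians are integrable.

We do not use the other parts of [1, Assumption 4], namely the Lindeberg condition and positive definiteness of the conditional variance.

## Appendix B: Asymptotic normality under first-moment MCAR

For Theorem 2 we impose Assumption A at $\tilde\theta_\star$. Item 1 is required under $Q_0$, with $H:=\mathbb E_0\nabla^2\ell_0(\tilde\theta_\star)$. Item 2 is required under every $Q_r$. Item 3 is required for $\ell_r$ under $Q_0$ and $Q_r$.

*Proof of Theorem 2.* Follow Section A.1 with $\tilde\theta_\star$ in place of $\theta_\star$ and with $\mathbb G_r\varphi:=\sqrt n(\mathbb P_r\varphi-\mathbb E_r\varphi)$. Put $\kappa_0=1$.

Given the masks, the blocks are independent i.i.d. samples. Their sizes tend to infinity because $n\to\infty$ and $\kappa_r<\infty$. Step 1 therefore gives (4) with limits $\mathbb E_r\varphi$ and $\bigotimes_r\mathcal N(0,\kappa_r\operatorname{Var}_r\varphi_r)$.

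In Step 2, $\mathbb E_0g_0=0$ as before, and the other means cancel by Assumption 1. Thus (6) holds and its limit is $\mathcal N(0,\tilde V_\lambda)$. By (4), $\nabla^2L(\tilde\theta_\star;\hat\lambda)\overset p\to J$. Hence (7) and the second part of (5) hold with $J$ in place of $H$.

With zero weights the slope is still $H\succ0$, so Step 3 is unchanged. Equation (8), with $J$ in place of $H$, gives the stated limit. Finally, (7) at $h=\hat h$ gives $\nabla^2L(\hat\theta_n;\hat\lambda)\overset p\to J$. $\qquad\blacksquare$
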